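\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\KS}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\hth}{\widehat{\theta}^{*}}
\newcommand{\cth}{\check{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Conditional Distribution Specification Testing\\ with Many Cells and Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article extends the Pearson test of Delgado and Vainora for conditional distribution models to tables and models that grow with the sample size $n$. The numbers of response classes $L$, covariate classes $J$ and parameters $p$ may all diverge, and the covariate partition need not converge. For fixed $p$ and a balanced table, the chi-squared approximation holds if $J=o(n)$ and $L=o(\sqrt n)$. In Gaussian regression, the leading condition for the projected form of the statistic is $L^2p^3\log n=o(n)$. For this form and a general preliminary estimator, the bound on $L$ is sharp, and the joint bound is sharp up to the logarithm. For fixed $p$, rounding the estimator extends the range to $JL=o(n^2)$, which no estimator can improve. Increasingly fine tables give an omnibus test.
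\end{abstract}

\section{Introduction}

We study the Pearson test of \citet{DV} for a parametric conditional cumulative distribution function (CDF) when both the contingency table and the model grow with the sample size. The test sorts the observations into $L$ classes by their fitted Rosenblatt transform and into $J$ classes by their $k$ covariates. The main result of that paper, its Theorem~3, gives the feasible statistic a $\chi^2_{J(L-1)-p}$ limit, where $p$ is the number of parameters. There $L$, $J$, $k$ and $p$ are fixed, and the covariate partition converges within a Vapnik--Chervonenkis (VC) class. The authors leave open both increasingly fine partitions and a diverging $k$.

We allow all four quantities to diverge. The obstacle is that the cell boundaries move with the estimator. If the fitted CDF has uniform error $\eta$, a fraction of order $L\eta$ of the observations is placed in the wrong class. We show that, under smoothness and cell-size conditions, the chi-squared approximation holds when
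\begin{equation}\label{main}
(V+p)L\eta\to0,
\end{equation}
where $V$ is a VC dimension of the model, of order $p$ in linear regression. This condition does not involve $J$. For fixed $p$ it becomes $L=o(\sqrt n)$, so the original statistic remains valid for tables with almost $n^{3/2}$ cells, most of them empty.

We also determine how far such results can go. For the projected form of the statistic, the approximation can fail as soon as $L^2p^3/n$ is bounded away from zero, so \eqref{main} cannot be weakened. For fixed $p$, however, it suffices to round an asymptotically linear estimator to a grid of mesh $n^{-1/2}$. In a balanced table with $L\to\infty$, the approximation then holds if and only if $J=o(n)$ and $JL=o(n^2)$. This range includes classes much narrower than the estimation error.

With a fixed number of cells, chi-squared tests with covariates or random cells go back to \citet{Pollard}, \citet{Heckman} and \citet{Andrews}. \citet{DR} have recently treated conditional means, also with finitely many cells. Growing tables with nonrandom cells are studied by \citet{Morris} and \citet{RW} for known parameters, and by \citet{OR} and \citet{AK} for estimated parameters. The order $n^2$ is familiar from the known-parameter theory, in which the boundaries do not move.

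The closest earlier work on moving boundaries is \citet{Drost}, who lets the number of classes diverge in a location-scale model without covariates. Our Theorem~\ref{t:feasible} overlaps with his results when $J=1$ and $p=2$, and we claim no priority for that case. \citet{Mammen} and \citet{CL} analyze the residual empirical process with many regressors, the latter under $p^3\log^2p=o(n)$. Their results concern a marginal CDF and do not control a growing table. \citet{Johnson} and \citet{YM} recover a chi-squared limit by randomizing the estimator, and rounding is the discretization device of \citet{LeCam}. To our knowledge, the joint condition \eqref{main}, its sharpness, and validity up to $o(n^2)$ estimated cells are new.

Section~\ref{s:test} sets up the test and its infeasible benchmark. Section~\ref{s:feasible} gives the main theorem, and Section~\ref{s:sharp} the matching counterexample. Section~\ref{s:round} treats rounding, Section~\ref{s:power} proves omnibus consistency, and Section~\ref{s:end} records the limits of the analysis. All proofs are in the Appendix.

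\section{The Partition-Based Test}\label{s:test}

We condition on the covariates $x_1,\dots,x_n$. The responses $Y_1,\dots,Y_n$ are independent, and $H_0$ states that $Y_i$ has CDF $F_{\theta_0}(\cdot\mid x_i)$ for some $\theta_0\in\Theta\subset\R^p$. The model, the covariate space and the table may depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. Function classes are taken to be pointwise measurable.

\begin{description}
\item[A0:] Each $F_\theta(\cdot\mid x_i)$ has a Lebesgue density $f_{\theta i}$, and the set $\{f_{\theta i}>0\}$ does not depend on $\theta$. The score $s_{\theta i}=\partial\log f_{\theta i}/\partial\theta$ has mean zero and finite variance under $f_{\theta i}$.
\end{description}

Let $U_i(\theta)=F_\theta(Y_i\mid x_i)$. Divide $[0,1]$ into $L\ge2$ intervals $I_\ell=(\vartheta_{\ell-1},\vartheta_\ell]$ of lengths $v_\ell$, and divide the sample into groups $G_1,\dots,G_J$ of sizes $N_j\ge1$. Let $O_{\ell j}(\theta)$ be the number of $i\in G_j$ with $U_i(\theta)\in I_\ell$. The standardized residuals and the Pearson statistic are
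\[
Z_{\ell j}(\theta)=\frac{O_{\ell j}(\theta)-N_jv_\ell}{\sqrt{N_jv_\ell}},\qquad X^2(\theta)=\|Z(\theta)\|^2 .
\]
Put $Z_0=Z(\theta_0)$ and
\[
d=J(L-1),\qquad N=\min_jN_j,\qquad \omega=L^{-1}\sum_\ell v_\ell^{-1}-L .
\]
The imbalance $\omega$ is nonnegative and vanishes for equal intervals. We measure the error of the chi-squared approximation to a statistic $T$ by
\[
\KS(T)=\sup_t\left|P(T\le t)-P(\chi^2_{d-p}\le t)\right| .
\]

\begin{rem}
The groups may be any function of the covariates and of external randomization, because we condition on both. They need not converge or come from a VC class. This covers both algorithms used by \citet{DV}. In particular it covers their random tree, whose split directions are random and whose cells need not have a fixed limit. Both algorithms give $N\ge cn/J$ when the number of branches per split is bounded. If our assumptions hold for almost every covariate sequence, dominated convergence gives the chi-squared approximations unconditionally.
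\end{rem}

\subsection{Known parameters}

Under $H_0$, the covariance matrix of $Z_0$ is $\Omega=(\mathrm I_L-\sqrt v\sqrt v\T)\otimes \mathrm I_J$, a projection of rank $d$. The table is restricted as follows.

\begin{description}
\item[A1:] (i) $\min_\ell v_\ell\ge c/L$ and $\omega=o(N)$. (ii) $N\to\infty$. (iii) $L=o(JN^2)$. (iv) $d-p\ge cd$.
\end{description}

For equal intervals and $N\ge cn/J$, conditions (i)--(iii) amount to $J=o(n)$ and $JL=o(n^2)$. Expected counts may therefore tend to zero. For fixed $p$, condition (iv) says only that $d>p$.

\begin{thm}\label{t:known}
Suppose that $H_0$, A0 and A1 hold. Let $\Pi$ be a nonrandom orthogonal projection of rank $p=o(JN)$ whose range lies in that of $\Omega$. Then $\KS(T)\to0$ for every statistic $T=\|(\mathrm I-\Pi)Z_0\|^2+o_P(\sqrt d)$.
\end{thm}

This benchmark is of classical type. We prove it by Lindeberg replacement for multilinear forms \citep{Rotar}, which treats bounded and diverging $d$ together.

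\subsection{Composite hypotheses}

We state smoothness in a way that does not refer to the table. Let $\mathcal H$ be the Hilbert space of $n$-tuples $g=(g_i)$ of functions on $(0,1)$ with $\|g\|^2=\sum_i\int g_i^2<\infty$. Define $g_\theta\in\mathcal H$ and $S_\theta:\R^p\to\mathcal H$ by
\[
g_{\theta i}(u)=\frac{f_{\theta_0i}(y)}{f_{\theta i}(y)}-1,\qquad (S_\theta a)_i(u)=a\T s_{\theta i}(y),\qquad y=F_\theta^{-1}(u\mid x_i).
\]
Thus $1+g_{\theta i}$ is the density of $U_i(\theta)$ under $H_0$. The grouping map
\[
(\mathcal Pg)_{\ell j}=(N_jv_\ell)^{-1/2}\sum_{i\in G_j}\int_{I_\ell}g_i
\]
has norm at most one by the Cauchy--Schwarz inequality, and $\E Z(\theta)=\mathcal Pg_\theta$. The standardized derivative of the cell probabilities is $A(\theta)=\mathcal PS_\theta$. Let $\Pi(\theta)$ be the orthogonal projection onto its range, which lies in the range of $\Omega$ by A0. Write $A=A(\theta_0)$, $\Pi=\Pi(\theta_0)$ and $\kappa=\lambda_{\min}(A\T A)/n$.

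\begin{description}
\item[A2:] We have $\kappa>0$. There is a norm $\|\cdot\|_*$ on $\R^p$ such that every $\theta=\theta_0+h$ with $\|h\|_*\le c$ belongs to $\Theta$, and the following hold for these $\theta$.
\begin{enumerate}
\item[(i)] $\max_i\sup_y|F_\theta(y\mid x_i)-F_{\theta_0}(y\mid x_i)|\le C\|h\|_*$.
\item[(ii)] $\|S_{\theta_0}\|\le C\sqrt n$, $\ \|S_\theta-S_{\theta_0}\|\le C\sqrt n\|h\|_*$, and $\|g_\theta+S_\theta h\|\le C\sqrt n\|h\|\|h\|_*$.
\item[(iii)] For one subspace $\mathcal S\subset\mathcal H$ of dimension at most $Cp^2$ and all unit vectors $a$, the distance from $S_\theta a$ to $\mathcal S$ is at most $C\sqrt n\|h\|_*^2$.
\item[(iv)] The class of sets $\{(y,x,u):0<u<F_\theta(y\mid x)\}$ has VC dimension at most $V$, where $V\ge1$.
\end{enumerate}
\end{description}

The number $\kappa$ is the smallest eigenvalue of the grouped information per observation. It is bounded by (ii), may tend to zero, and cannot decrease when the table is refined. Conditions (ii) and (iii) are second-order Taylor bounds. For (iii) one takes $\mathcal S$ to be the span of the $p$ columns of $S_{\theta_0}$ and their $p^2$ partial derivatives. When $p$ is fixed, $\|\cdot\|_*$ is ordinarily the Euclidean norm. In regression it measures the largest change in a fitted value.

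\section{The Feasible Test}\label{s:feasible}

Let $\tth$ be a preliminary estimator, and write $A^+=(A\T A)^{-1}A\T$. In the present notation, the one-step estimator of \citet{DV} and their minimized quadratic criterion are
\[
\hth=\tth+A(\tth)^+Z(\tth),\qquad \widehat Q=\|\{\mathrm I-\Pi(\tth)\}Z(\tth)\|^2 .
\]
Their feasible statistic is $X^2(\hth)$. The projected form $\widehat Q$, a statistic of the type introduced by \citet{DN}, is asymptotically equivalent to it in their setting.

\begin{description}
\item[A3:] $\|\tth-\theta_0\|=O_P(r)$ and $\|\tth-\theta_0\|_*=O_P(\eta)$, where $r\ge\sqrt{p/n}$ and:
\begin{enumerate}
\item[(i)] $(V+p)L\eta\to0$;
\item[(ii)] $nr^2\eta^2\to0$ and $nr^2(1+\omega)=o(N)$;
\item[(iii)] either $\eta^2(p^2+d\eta^2)=o(\kappa)$, or $S_\theta=S_{\theta_0}T_\theta$ for $p\times p$ matrices with $\|T_\theta^{-1}\|\le C$ on the neighborhood in A2.
\end{enumerate}
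\end{description}

Only rates are required of $\tth$, so it need not be asymptotically linear. Condition (i) is the essential one, and the other two control second-order terms. The second alternative in (iii) holds in linear location-scale models.

\begin{thm}\label{t:feasible}
Suppose that $H_0$ and A0--A3 hold.
\begin{enumerate}
\item[(a)] $\KS(\widehat Q)\to0$.
\item[(b)] $\|\hth-\theta_0\|=O_P\{\sqrt{p/(\kappa n)}\}$. If $\hth$ has the two rates required of $\tth$ in A3, then $\KS\{X^2(\hth)\}\to0$.
\item[(c)] If $nr^2=o(\sqrt d)$, then also $\KS\{X^2(\tth)\}\to0$.
\end{enumerate}
\end{thm}

For a fixed table, one shows that the centered change in $Z(\theta)$ is negligible. Here its squared length can be of order $L\eta d$, which may greatly exceed the scale $\sqrt d$ of the statistic. We therefore work with the change in the quadratic form. Its diagonal is almost constant, and its off-diagonal part is a degenerate $U$-process driven by the observations near a boundary. Splitting that process into terms linear and quadratic in the boundary crossings gives the uniform bound $(\sqrt{VL\eta}+VL\eta)\sqrt d$, with no logarithmic loss.

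The following corollaries verify the rate condition in (b). The first concerns models of fixed dimension.

\begin{cor}\label{c:fixed}
Suppose that $H_0$ and A0--A2 hold with $p$ and $V$ fixed, $\|\cdot\|_*=\|\cdot\|$ and $\kappa\ge c$. If $\tth$ is $\sqrt n$-consistent and $L=o(\sqrt n)$, then $\KS\{X^2(\hth)\}\to0$ and $\KS(\widehat Q)\to0$. For equal intervals and $N\ge cn/J$, assumption A1 then reduces to $J=o(n)$ and $d>p$.
\end{cor}

The second concerns the model used in the simulations of \citet{DV}, with a diverging number of regressors.

\begin{cor}\label{c:gauss}
Let $Y_i\sim\mathcal N(x_i\T\beta,\sigma^2)$, $\theta=(\beta,\sigma^2)$, and let $\tth$ be the maximum likelihood estimator. Suppose that the design has full rank and largest leverage $O(p/n)$. Choose coordinates in which $\sum_ix_ix_i\T=n\mathrm I$ and $\sigma_0=1$. Assume $\kappa>0$, $\min_\ell v_\ell\ge c/L$ and $d-p\ge cd$.
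\begin{enumerate}
\item[(a)] If $L^2p^3\log n=o(n)$ and $Lp=o(N)$, then $\KS(\widehat Q)\to0$.
\item[(b)] If $\kappa\ge c/p$, $L^2p^3\log n=o(\kappa n)$ and $L(p+\log n)=o(\kappa N)$, then $\KS\{X^2(\hth)\}\to0$.
\end{enumerate}
\end{cor}

The proof uses only the rates of $\tth$. Part (a) places no lower bound on the positive number $\kappa$, which is useful when a coarse partition carries little information about many regressors.

\section{Sharpness}\label{s:sharp}

Consider the one-way layout with $J=p$ groups of size $N=n/p$, in which $Y_i\sim\mathcal N(\theta_j,1)$ for $i\in G_j$. Use $L\ge3$ equal intervals. Take $\|h\|^2=p^{-1}\sum_jh_j^2$, which is Euclidean after rescaling, and $\|h\|_*=\max_j|h_j|$. Then A2 holds with $V\le p+1$, as in the proof of Corollary~\ref{c:gauss}. If $p=o(N)$ and $pL=o(N^2)$, the rates $r=\eta=\sqrt{p/n}$ meet every assumption of Theorem~\ref{t:feasible} except possibly A3(i), which reads $L^2p^3=o(n)$.

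\begin{thm}\label{t:sharp}
In this model, let $\theta_0=0$, $p=o(N)$, $pL=o(N^2)$ and $L^2p^3\ge cn$. There is an estimator with $\|\tth-\theta_0\|_*\le C\sqrt{p/n}$ for which
\[
\liminf\KS(\widehat Q)>0\qquad\text{and}\qquad\liminf\KS\{X^2(\tth)\}>0 .
\]
\end{thm}

In this model, therefore, $\widehat Q$ is valid for all estimators with the rate $\sqrt{p/n}$ if and only if $L^2p^3=o(n)$. For fixed $p$ the threshold is $L=o(\sqrt n)$.

\begin{rem}\label{r:window}
The estimator in the proof chooses between two fixed values in each group. The failure also occurs for an estimator that does not single out $\theta_0=0$. Maximize each group's contribution to $\widehat Q$ over an interval of half-width $C\sqrt{\log(2p)/N}$ around the group mean, with $C$ large. For fixed $p$ this estimator is $\sqrt n$-consistent at every parameter value.
\end{rem}

\section{The Test with a Rounded Estimator}\label{s:round}

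The estimator in Theorem~\ref{t:sharp} exploits the fine structure of the counts. To prevent this, start from an asymptotically linear estimator $\widehat\theta$ and round each coordinate:
\[
\cth=n^{-1/2}\lfloor\sqrt n\,\widehat\theta\rfloor .
\]

\begin{description}
\item[A4:] The dimension $p$ is fixed, and:
\begin{enumerate}
\item[(i)] every sequence $\theta=\theta_0+O(n^{-1/2})$ eventually lies in $\Theta$ and satisfies $\|g_\theta\|=O(1)$;
\item[(ii)] $\sqrt n(\widehat\theta-\theta_0)=\Psi+o_P(1)$, where $\Psi=\sum_i\psi_i(Y_i)$ has a nonsingular normal limit and $\sum_i\E\|\psi_i(Y_i)\|^2=O(1)$.
\end{enumerate}
\end{description}

Condition (i) follows from A2(ii) with the Euclidean norm. Condition (ii) is the usual expansion of the conditional maximum likelihood estimator. No entropy condition and no condition on $\kappa$ is needed.

\begin{thm}\label{t:round}
Suppose that $H_0$, A0 and A4 hold and that $L\to\infty$.
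\begin{enumerate}
\item[(a)] Under A1, $\KS\{X^2(\cth)\}\to0$.
\item[(b)] Let $v_\ell=1/L$ and $N_j=n/J$ for all $\ell,j$. Then $\KS\{X^2(\cth)\}\to0$ if and only if $J=o(n)$ and $JL=o(n^2)$. The second condition is necessary whatever estimator is substituted in $X^2(\cdot)$.
\end{enumerate}
\end{thm}

When $L/\sqrt n\to\infty$, estimation can move almost every observation to another class, so the proof does not compare the two tables. It shows that the statistic at each grid point is asymptotically independent of the event that this point is selected.

\section{Power}\label{s:power}

Let $(Y_i,X_i)$ now be independent copies of a fixed random vector in $\R^{1+k}$ with conditional CDF $F$, and let the model be fixed.

\begin{description}
\item[A5:] The set $\Theta$ is compact and $F_\theta(y\mid x)$ is continuous in $\theta$. Moreover, $JL=o(n)$, $\max_\ell v_\ell\to0$, and
\[
n^{-1}\sum_jN_j\min\bigl[1,\operatorname{diam}\{X_i:i\in G_j\}\bigr]\to_P0 .
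\]
\end{description}

\begin{thm}\label{t:power}
Suppose that A5 holds and that no $\theta\in\Theta$ satisfies $F(\cdot\mid X)=F_\theta(\cdot\mid X)$ almost surely. Then $P\{\inf_\Theta X^2(\theta)\ge cn\}\to1$ for some $c>0$. Hence the Pearson test with any $\Theta$-valued estimator rejects with probability tending to one.
\end{thm}

Assumption A5 is compatible with Corollary~\ref{c:fixed} and Theorem~\ref{t:round}. The test can thus be omnibus while retaining chi-squared critical values.

\section{Concluding Remarks}\label{s:end}

For a general preliminary estimator, the main restriction on the table is the joint size of $L$ and $p$. The covariate partition matters mainly through its group sizes and the grouped information. With finitely many parameters, rounding gives the same range of table sizes as a known parameter.

Our hypotheses are not weaker than those of \citet{DV} in every respect. We require smoother densities, and our groups may not depend on the responses, whereas their convergent partitions may. Theorem~\ref{t:sharp} concerns $\widehat Q$ and $X^2(\tth)$. We do not know whether recomputing the table at $\hth$ enlarges the range beyond \eqref{main}. We have not studied the Wald statistic or finite-sample accuracy.

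\section*{Appendix}

Let $e_\ell$ and $e_j$ denote coordinate vectors. Put $w(u)=v_\ell^{-1/2}e_\ell-\sqrt v$ for $u\in I_\ell$. For $i\in G_j$, write $j(i)=j$ and
\[
z_i(\theta)=N_j^{-1/2}w\{U_i(\theta)\}\otimes e_j,\qquad z_i=z_i(\theta_0),
\]
so that $Z(\theta)=\sum_iz_i(\theta)$. Under $H_0$ the $z_i$ are independent and centered. Their covariance matrices $\Sigma_i=N_j^{-1}(\mathrm I_L-\sqrt v\sqrt v\T)\otimes e_je_j\T$ sum to $\Omega$.

Set $\zeta^2=1/(N\min_\ell v_\ell)$, so that $\|z_i(\theta)\|\le\zeta$. Under A1(i) and A1(iii), we have $\zeta^2\le CL/N$, $\|z_i(\theta)\|^2\le CL/N_{j(i)}$, and
\begin{equation}\label{rho}
\rho:=(1+\zeta)/\sqrt{JN}\to0 .
\end{equation}
Define $b_{\ell j}=N_j^{-1/2}(v_\ell^{-1/2}-Lv_\ell^{1/2})$. Then $\|z_i(\theta)\|^2=(L-1)/N_{j(i)}+\ip b{z_i(\theta)}$. Since $JL\le2d$,
\begin{equation}\label{diag}
\sum_i\|z_i(\theta)\|^2=d+\ip b{Z(\theta)},\qquad \|b\|^2=L\omega\sum_jN_j^{-1}\le2d\omega/N .
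\end{equation}
Finally, let $S$ be a sum of distinct $z_i$, some of which may be replaced by independent $\mathcal N(0,\Sigma_i)$ vectors. Adding second and fourth cumulants gives, for nonrandom $a$,
\begin{equation}\label{mom}
\E\ip aS^2\le\|a\|^2,\qquad \E\ip aS^4\le(3+\zeta^2)\|a\|^4 .
\end{equation}

\medskip\noindent\textbf{Proof of Theorem~\ref{t:known}.}

Let $M=\Omega-\Pi$, a projection of rank $d-p$. Then $\|(\mathrm I-\Pi)Z_0\|^2=Z_0\T MZ_0$. Take independent $\gamma_i\sim\mathcal N(0,\Sigma_i)$, so that $\|M\sum_i\gamma_i\|^2\sim\chi^2_{d-p}$.

\medskip\noindent\textit{Step 1: Diagonal terms.}
Both $\sum_iz_i\T Mz_i$ and $\sum_i\gamma_i\T M\gamma_i$ have mean $d-p$. The first equals $\sum_i\|z_i\|^2-\sum_i\|\Pi z_i\|^2$. By \eqref{diag}, its variance is at most $2\|b\|^2+2\zeta^2p=o(d)$. The variance of the second is at most $2\sum_i\tr\Sigma_i^2\le2d/N=o(d)$.

\medskip\noindent\textit{Step 2: Off-diagonal terms.}
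Let $W=d^{-1/2}\sum_{i\ne m}z_i\T Mz_m$, and let $W_\gamma$ be its Gaussian counterpart. Replace the $z_i$ by the $\gamma_i$ one at a time. At the $i$th replacement the form depends on $z_i$ only through the additive term $2d^{-1/2}\ip{Mz_i}{S}$, where $S$ is as in \eqref{mom} and is independent of $(z_i,\gamma_i)$.

Let $\varphi$ have three bounded derivatives. The Taylor terms of order at most two have the same expectation for $z_i$ and $\gamma_i$. By \eqref{mom}, $\E|\ip aS|^3\le C(1+\zeta)\|a\|^3$. Also $\E\|z_i\|^3+\E\|\gamma_i\|^3\le C\zeta\tr\Sigma_i$. Consequently,
\[
|\E\varphi(W)-\E\varphi(W_\gamma)|\le Cd^{-3/2}(1+\zeta)\zeta d\le C\rho\to0 .
\]

\medskip\noindent\textit{Step 3: Kolmogorov distance.}
By A1(iv), every subsequence has a further subsequence along which $\{\chi^2_{d-p}-(d-p)\}/\sqrt d$ converges to a continuous law. By Steps 1 and 2, $\{T-(d-p)\}/\sqrt d$ has the same limit. P\'olya's theorem completes the proof. \hfill$\square$

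\medskip\noindent\textbf{Proof of Theorem~\ref{t:feasible}.}

Fix $K\ge1$ and let $B=\{\theta:\|\theta-\theta_0\|\le Kr,\ \|\theta-\theta_0\|_*\le K\eta\}$. Constants may depend on $K$. For large $K$ the estimators lie in $B$ with probability as close to one as desired, so it suffices to argue on that event. Define
\[
\mu_i(\theta)=\E z_i(\theta),\qquad y_i(\theta)=z_i(\theta)-z_i-\mu_i(\theta),\qquad R(\theta)=\sum_iy_i(\theta),
\]
and $\bar Z(\theta)=Z_0+R(\theta)$. By A2(ii), $\sup_B\|g_\theta\|\le C\sqrt n\,r$ and
\begin{equation}\label{exp}
Z(\theta)=\bar Z(\theta)-A(\theta)(\theta-\theta_0)+\epsilon(\theta),\qquad \sup_B\|\epsilon(\theta)\|\le C\sqrt n\,r\eta\to0 .
\end{equation}

We first describe the boundary crossings. By A2(i), $|U_i(\theta)-U_i(\theta_0)|\le\eta_1:=CK\eta$ on $B$. By A3(i), eventually $2\eta_1<\min_\ell v_\ell$. If $i\in G_j$ and $U_i(\theta_0)$ is within $\eta_1$ of an interior cutpoint $\vartheta_\ell$, set
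\[
u_i=\vartheta_\ell,\qquad D_i=N_j^{-1/2}(v_{\ell+1}^{-1/2}e_{\ell+1}-v_\ell^{-1/2}e_\ell)\otimes e_j .
\]
Otherwise set $u_i=1/2$ and $D_i=0$. Neither $u_i$ nor $D_i$ depends on $\theta$, and on $B$,
\[
z_i(\theta)-z_i=\tau_i(\theta)D_i,\qquad \tau_i(\theta)=1\{U_i(\theta)>u_i\}-1\{U_i(\theta_0)>u_i\}.
\]
Each cutpoint is selected with probability $2\eta_1$. For $a\in\R^L$, we have $\sum_\ell(v_{\ell+1}^{-1/2}a_{\ell+1}-v_\ell^{-1/2}a_\ell)^2\le4\|a\|^2/\min_\ell v_\ell$. Therefore
\begin{equation}\label{env}
\sum_i\E D_iD_i\T\preceq\delta \mathrm I,\qquad \delta:=8\eta_1/\min_\ell v_\ell,\qquad (V+p)\delta\to0 .
\end{equation}

The first lemma follows the approach to $U$-processes of \citet{NP}. It uses three standard facts.
\begin{enumerate}
\item[(F1)] For a finite measure of total mass $\lambda$, the indicators of a class of VC dimension at most $V$ can be covered in $L^2$ by $(C/t)^{CV}$ balls of radius $t\sqrt\lambda$, for $0<t\le1$ \citep[Theorem 2.6.4]{VW}.
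\item[(F2)] Consider a Rademacher chaos of order $q\in\{1,2\}$, indexed by a set of coefficient arrays that contains zero and has Euclidean covering numbers $\mathsf N(t)$. Its expected absolute supremum is at most $C\int_0^\infty\{\log \mathsf N(t)\}^{q/2}dt$ \citep[Section 5.1]{PG}.
\item[(F3)] For independent $Y_i$, an independent copy $(Y_i')$, and integrable Banach-valued kernels, $\E\|\sum_{i\ne m}h_{im}(Y_i,Y_m)\|\le C\E\|\sum_{i\ne m}h_{im}(Y_i,Y_m')\|$ \citep[Theorem 3.1.1]{PG}.
\end{enumerate}

\begin{lemma}\label{l:max}
For nonrandom vectors $a_1,\dots,a_\nu$ of norm at most one and a nonrandom symmetric matrix $M$,
\begin{align}
\E\max_{\alpha\le\nu}\sup_B|\ip{a_\alpha}{R(\theta)}|&\le C\{(V+\log\nu)(\delta+\zeta^2\log\nu)\}^{1/2},\label{m1}\\
\E\sup_B\Bigl|\sum_{i\ne m}z_i\T My_m(\theta)\Bigr|&\le C\sqrt{V\delta}\,\|M\|_F,\label{m2}\\
\E\sup_B\Bigl|\sum_{i\ne m}y_i(\theta)\T My_m(\theta)\Bigr|&\le CV\delta\|M\|_F.\label{m3}
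\end{align}
\end{lemma}

\begin{proof}
Let $\varepsilon_i,\varepsilon_i'$ be independent random signs. Other primed quantities are computed from an independent copy of the sample.

For \eqref{m1}, symmetrization leads to the process $\sum_i\varepsilon_i\tau_i(\theta)\ip{a_\alpha}{D_i}$. Apply (F1) at the points $(Y_i,x_i,u_i)$, separately for each $\alpha$, and then (F2). This gives the bound $C\{(V+\log\nu)\E\max_\alpha\Xi_\alpha\}^{1/2}$, where $\Xi_\alpha=\sum_i\ip{a_\alpha}{D_i}^2$. The summands of $\Xi_\alpha$ are independent and lie in $[0,2\zeta^2]$, and $\E\Xi_\alpha\le\delta$. Hence $\E\exp\{\Xi_\alpha/(2\zeta^2)\}\le\exp(\delta/\zeta^2)$. Jensen's inequality gives $\E\max_\alpha\Xi_\alpha\le2\delta+2\zeta^2\log\nu$.

For \eqref{m2}, use (F3) and condition on the first sample. The process becomes $\sum_m\ip{\xi_m}{y_m'(\theta)}$ with $\xi_m=M\sum_{i\ne m}z_i$. Symmetrization, (F1) and (F2) bound its expected supremum by $C\{V\sum_m\E\ip{\xi_m}{D_m'}^2\}^{1/2}$. Since $\E\xi_m\xi_m\T\preceq M^2$, the sum is at most $\delta\|M\|_F^2$ by \eqref{env}.

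For \eqref{m3}, use (F3) and symmetrize in each sample in turn. We obtain the chaos
\[
\sum_{i\ne m}\varepsilon_i\varepsilon_m'\tau_i(\theta)\tau_m'(\theta)\Gamma_{im},\qquad \Gamma_{im}=D_i\T MD_m' .
\]
Because $|\tau_i|\le1$, the squared distance between its coefficient arrays at $\theta_1$ and $\theta_2$ is at most
\[
2\sum_i\{\tau_i(\theta_1)-\tau_i(\theta_2)\}^2\sum_m\Gamma_{im}^2+2\sum_m\{\tau'_m(\theta_1)-\tau'_m(\theta_2)\}^2\sum_i\Gamma_{im}^2 .
\]
This is a squared $L^2$ distance between indicators from A2(iv), for a measure of mass $4\|\Gamma\|_F^2$ on $2n$ points. The array vanishes at $\theta_0$. By (F1) and (F2), the conditional expected supremum is at most $CV\|\Gamma\|_F$. Two applications of \eqref{env} give $\E\|\Gamma\|_F^2\le\delta^2\|M\|_F^2$.
\end{proof}

\begin{lemma}\label{l:unif}
If $M$ is a nonrandom orthogonal projection of rank $q\ge1$, then $\sup_B\|M\bar Z(\theta)\|^2=O_P(q)$. Moreover,
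\[
\sup_B\|\Pi R(\theta)\|^2=o_P(\sqrt d),\qquad \sup_B\Bigl|\|(\mathrm I-\Pi)\bar Z(\theta)\|^2-\|(\mathrm I-\Pi)Z_0\|^2\Bigr|=o_P(\sqrt d).
\]
\end{lemma}

\begin{proof}
We have $\|My_i(\theta)\|^2\le2\|MD_i\|^2+2\E\|MD_i\|^2$. Thus \eqref{env} and \eqref{m3} give
\begin{equation}\label{dg}
\E\sup_B\sum_i\|My_i(\theta)\|^2\le4\delta q,\qquad \E\sup_B\|MR(\theta)\|^2\le4\delta q+CV\delta\sqrt q .
\end{equation}
The first two assertions follow, since $\E\|MZ_0\|^2\le q$ and $p\le d$.

For the last assertion, expand both squared norms. By \eqref{m2} and \eqref{m3} with $M=\mathrm I-\Pi$, the off-diagonal parts differ by $O_P\{(\sqrt{V\delta}+V\delta)\sqrt d\}$, uniformly on $B$. Suppressing $\theta$ in $y_i$ and $\mu_i$, the diagonal parts differ by
\[
\sum_i\bigl\{\|z_i(\theta)-\mu_i\|^2-\|z_i\|^2\bigr\}-\sum_i\bigl\{\|\Pi(z_i+y_i)\|^2-\|\Pi z_i\|^2\bigr\}.
\]
Since $\sum_i\E\|\Pi z_i\|^2=p$, the Cauchy--Schwarz inequality and \eqref{dg} show that the second sum is uniformly $O_P(p\sqrt\delta+p\delta)=o_P(\sqrt p)$. By \eqref{diag}, the first sum equals
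\[
\ip b{R(\theta)}+\ip b{\mathcal Pg_\theta}-2\sum_i\ip{z_i(\theta)}{\mu_i}+\sum_i\|\mu_i\|^2 .
\]
By \eqref{m1} with $\nu=1$, its first two terms are uniformly $O_P\{\|b\|(1+\sqrt n\,r)\}$. Next, $\|\mu_i\|^2\le N_{j(i)}^{-1}\int g_{\theta i}^2$ and $\sum_iN_{j(i)}^{-2}\le J/N$. The last two terms are therefore bounded in absolute value by
\[
C\sqrt{LJ/N}\,\|g_\theta\|+\|g_\theta\|^2/N\le C\sqrt{d\,nr^2/N}+Cnr^2/N .
\]
All these bounds are $o(\sqrt d)$ by \eqref{diag} and A3(ii).
\end{proof}

\noindent\textit{Step 1: Stability of the projection.}
We claim that, for large $n$, $A(\theta)$ has rank $p$ on $B$ and
\begin{equation}\label{proj}
\sup_B\|A(\theta)^+\|\le C/\sqrt{\kappa n},\qquad \sup_B\|\{\Pi(\theta)-\Pi\}\bar Z(\theta)\|=o_P(1).
\end{equation}
Under the second alternative in A3(iii), $\Pi(\theta)=\Pi$ and $A(\theta)^+=T_\theta^{-1}A^+$, so the claim holds.

Under the first alternative, $\|A(\theta)-A\|\le C\sqrt n\,\eta=o(\sqrt{\kappa n})$. This gives the rank and the first bound. The identity $(\mathrm I-\Pi)\Pi(\theta)=(\mathrm I-\Pi)\{A(\theta)-A\}A(\theta)^+$, together with its counterpart with $\theta$ and $\theta_0$ interchanged, gives $\|\Pi(\theta)-\Pi\|\le C\eta/\sqrt\kappa$.

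Let $M$ be the orthogonal projection onto $\mathcal{PS}$. By A2(iii), it has rank at most $Cp^2$, $(\mathrm I-M)\Pi=0$, and $\|(\mathrm I-M)\Pi(\theta)\|\le C\eta^2/\sqrt\kappa$. Now
\[
\{\Pi(\theta)-\Pi\}\bar Z(\theta)=\{\Pi(\theta)-\Pi\}M\bar Z(\theta)+\Pi(\theta)(\mathrm I-M)\bar Z(\theta).
\]
By Lemma~\ref{l:unif}, applied to $M$ and to the identity, the norm of this vector is uniformly $O_P\{(\eta p+\eta^2\sqrt d)/\sqrt\kappa\}=o_P(1)$.

\medskip\noindent\textit{Step 2: Parts (a) and (c).}
Vector remainders are measured in Euclidean norm. By \eqref{exp} and \eqref{proj},
\[
\{\mathrm I-\Pi(\tth)\}Z(\tth)=(\mathrm I-\Pi)\bar Z(\tth)+o_P(1).
\]
The leading vector has norm $O_P(\sqrt d)$, so Lemma~\ref{l:unif} gives $\widehat Q=\|(\mathrm I-\Pi)Z_0\|^2+o_P(\sqrt d)$. Since $p\le nr^2=o(N)$, Theorem~\ref{t:known} proves (a). Part (c) follows from
\[
X^2(\tth)-\widehat Q=\|\Pi(\tth)Z(\tth)\|^2=O_P(p+nr^2)=O_P(nr^2).
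\]

\medskip\noindent\textit{Step 3: The one-step estimator.}
Substituting \eqref{exp} in the definition of $\hth$ gives
\begin{equation}\label{one}
\hth-\theta_0=A(\tth)^+\{\bar Z(\tth)+\epsilon(\tth)\}.
\end{equation}
By \eqref{proj}, $A(\tth)(\hth-\theta_0)=\Pi\bar Z(\tth)+o_P(1)$. This vector has norm $O_P(\sqrt p)$, which yields the stated rate.

Suppose now that $\hth\in B$. Then $\|\{A(\hth)-A(\tth)\}(\hth-\theta_0)\|\le C\sqrt n\,\eta r\to0$. Applying \eqref{exp} at $\hth$, we obtain
\[
Z(\hth)=(\mathrm I-\Pi)\bar Z(\hth)+\Pi\{R(\hth)-R(\tth)\}+o_P(1).
\]
The first two terms are orthogonal. Lemma~\ref{l:unif} gives $X^2(\hth)=\|(\mathrm I-\Pi)Z_0\|^2+o_P(\sqrt d)$, and Theorem~\ref{t:known} applies. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{c:fixed}.}

Take $r=\eta=\sqrt{p/n}$. Then A3(i) is $L=o(\sqrt n)$, A3(ii) follows from A1, and A3(iii) follows from $d\le nL=o(n^2)$. The first assertion of Theorem~\ref{t:feasible}(b) shows that $\hth$ has the required rates. Finally, if $N\ge cn/J$, then $JN^2\ge cn$, so A1(iii) holds. \hfill$\square$

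\medskip\noindent\textbf{Proof of Corollary~\ref{c:gauss}.}

Let $\|h\|_*=\max(\max_i|x_i\T h_\beta|,|h_{\sigma^2}|)$. Denote the standard normal CDF and density by $\Phi$ and $\phi$. With $z=\Phi^{-1}(u)$ and $t_i=x_i\T(\beta-\beta_0)$,
\[
1+g_{\theta i}(u)=\frac{\sigma\phi(t_i+\sigma z)}{\phi(z)},\qquad (S_\theta a)_i(u)=\frac{x_i\T a_\beta}{\sigma}z+\frac{a_{\sigma^2}}{2\sigma^2}(z^2-1).
\]
The first expression is a twice continuously differentiable $L^2(0,1)$-valued function of $(t_i,\sigma^2)$ near $(0,1)$. Hence the $i$th component of $g_\theta+S_\theta h$ has norm at most $C(t_i^2+h_{\sigma^2}^2)$. Also $S_\theta=S_{\theta_0}T_\theta$ with $T_\theta=\operatorname{diag}(\sigma^{-1}\mathrm I,\sigma^{-2})$. These facts give A2(ii), A2(iii) and A3(iii). Boundedness of $\phi(z)$ and $z\phi(z)$ gives A2(i). The sets in A2(iv) are defined by $y-x\T\beta-\sigma\Phi^{-1}(u)>0$. They are positivity sets of a $(p+1)$-dimensional function space, so we may take $V=p+1$.

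We have $\widetilde\beta-\beta_0\sim\mathcal N(0,\mathrm I/n)$, $\|x_i\|^2\le Cp$ and $\widetilde\sigma^2-1=O_P(\sqrt{p/n})$. Thus $\tth$ has the rates $r=\sqrt{p/n}$ and $\eta=\sqrt{p\log n/n}$. Since $\omega\le CL$, the conditions in (a) imply A1 and A3.

For (b), take $r=C\sqrt{p/(\kappa n)}$ and $\eta=r\sqrt{\log n}$. The stated conditions again imply A1 and A3, and $\|\hth-\theta_0\|=O_P(r)$. By \eqref{one} and the form of $T_\theta$, there are $n+1$ nonrandom vectors $a_\alpha$ of norm at most one such that, when $\tth\in B$,
\[
\|\hth-\theta_0\|_*\le Cr\max_\alpha|\ip{a_\alpha}{Z_0+R(\tth)+\epsilon(\tth)}| .
\]
Here $\zeta^2(V+\log n)\to0$. Bernstein's inequality for $Z_0$ and \eqref{m1} for $R$ show that the maximum is $O_P(\sqrt{\log n})$. Hence $\|\hth-\theta_0\|_*=O_P(\eta)$, and Theorem~\ref{t:feasible}(b) applies. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{t:sharp}.}

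For standard normal $Y$, let $a\in\R^L$ be the unit vector proportional, with a positive factor, to $(\E[Y\mid\Phi(Y)\in I_\ell])_\ell$. Its entries increase in $\ell$ and are nonnegative for $\ell\ge(L+1)/2$. Put $M=\mathrm I_L-\sqrt v\sqrt v\T-aa\T$. Then $\widehat Q=\sum_jq_j(\tth_j)$, where
\[
q_j(t)=N^{-1}\Bigl\|M\sum_{i\in G_j}w\{\Phi(Y_i-t)\}\Bigr\|^2 .
\]
Set $h=1/(pL)$, so that $h\le CN^{-1/2}$. Let $\tth_j$ maximize $q_j$ over $\{0,h\}$. With $Q_0=\sum_jq_j(0)$ and $\Delta_j=q_j(h)-q_j(0)$,
\[
X^2(\tth)\ge\widehat Q=Q_0+\sum_j\max(\Delta_j,0).
\]
The $\Delta_j$ are independent and identically distributed. Steps 1 and 2 concern the first group.

\medskip\noindent\textit{Step 1: Decomposition of $\Delta_1$.}
Write $w_i=w\{\Phi(Y_i)\}$, $w_i'=w\{\Phi(Y_i-h)\}$ and $\mu=\E w_i'$. The first-order term of $\mu$ is a multiple of $a$, so $\|M\mu\|\le Ch^2$. Each transform moves by at most $0.4h\le0.4/L$. It thus crosses at most one cutpoint, and crosses any given cutpoint with probability at most $0.4h$. It follows that $\E\|w_i'-w_i\|^2\le L^2h$ and $\Var(w_i')\preceq2\mathrm I$. The symmetric degenerate kernel
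\[
H_{im}=(w_i'-\mu)\T M(w_m'-\mu)-w_i\T Mw_m
\]
therefore satisfies $\E H_{im}^2\le CL^2h$ for $i\ne m$. We have $\Delta_1=N^{-1}\sum_{i\ne m}H_{im}+\mathcal E$, where
\[
\mathcal E=N^{-1}\sum_iH_{ii}+2\sum_i\ip{M\mu}{w_i'-\mu}+N\|M\mu\|^2 .
\]
For $u\in I_\ell$ and $u'\in I_{\ell'}$,
\begin{equation}\label{ker}
w(u)\T Mw(u')=L\,1\{\ell=\ell'\}-1-La_\ell a_{\ell'} .
\end{equation}
Up to $O(\sqrt Lh^2)$, the term $H_{ii}$ therefore equals $L(a_{\ell+1}^2-a_\ell^2)$ if observation $i$ crosses $\vartheta_\ell$, and zero if it crosses no cutpoint. Hence $\E|H_{ii}|\le CLh$ and $\E H_{ii}^2\le CL^2h$. Using $Nh^2\le C$, we obtain
\begin{equation}\label{rem}
\E\mathcal E^2\le C(L^2h^2+L^2h/N)=o(L^2h),\qquad \E\Delta_1^2\le CL^2h .
\end{equation}

\medskip\noindent\textit{Step 2: A lower bound.}
Call an ordered pair $(i,m)$ marked if, for some integer $\ell\in[(L+1)/2,3L/4]$, observation $i$ moves from $I_{\ell+1}$ to $I_\ell$ while observation $m$ stays in $I_\ell$. By \eqref{ker}, for large $n$ every marked pair satisfies
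\[
H_{im}=L\{1+a_\ell(a_{\ell+1}-a_\ell)\}+O(\sqrt Lh^2)\ge L/2 .
\]
For $L\ge3$ there are at least $cL$ admissible values of $\ell$. For each, the two events have probabilities at least $ch$ and $0.6/L$. The number $\mathcal M$ of marked pairs thus has $\E\mathcal M\ge cN^2h$.

Given one observation, another forms a marked pair with it with probability at most $1/L$. Hence $\Var\mathcal M\le C(1+N/L)\E\mathcal M$, and
\[
\Var\mathcal M/(\E\mathcal M)^2\le C(pL/N^2+p/N)\to0 .
\]
For symmetric degenerate kernels, randomization and Khinchin's inequality for chaos give $\E|\sum_{i\ne m}H_{im}|\ge c\,\E(\sum_{i\ne m}H_{im}^2)^{1/2}$ with a universal constant \citep[Theorems 3.5.3 and 3.2.2]{PG}. The right side is at least $cLN\sqrt h$. The sum has mean zero, so its positive part has half this absolute mean. By \eqref{rem},
\[
\E\max(\Delta_1,0)\ge cL\sqrt h=c\sqrt{L/p}.
\]

\medskip\noindent\textit{Step 3: Failure of the approximation.}
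The nonnegative variable $\widehat Q-Q_0$ has mean at least $c\sqrt{pL}$ and variance at most $CL$. The Paley--Zygmund inequality gives $P(\widehat Q-Q_0\ge c\sqrt d)\ge c$. By Theorem~\ref{t:known}, $\KS(Q_0)\to0$, and so $(Q_0-d+p)/\sqrt d$ is tight. Let $\varphi(t)=\arctan\{(t-d+p)/\sqrt d\}$. For any statistic $T\ge\widehat Q$ and large $n$,
\[
c\le\E\varphi(T)-\E\varphi(Q_0)\le\pi\{\KS(T)+\KS(Q_0)\}.
\]
This proves the theorem.

For Remark~\ref{r:window}, a Gaussian union bound shows that all the intervals contain $0$ and $h$, except with a probability that can be made arbitrarily small by the choice of $C$. Outside that exceptional event, the new statistic is at least $\widehat Q$. The last display then holds with $c/2$ in place of $c$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{t:round}.}

Steps 1 and 2 use only parts (i) and (iii) of A1. Put $W(\theta)=d^{-1/2}\sum_{i\ne m}\ip{z_i(\theta)}{z_m(\theta)}$, and let $\E_\theta$ denote expectation when the parameter is $\theta$. The law of $W(\theta)$ under $\theta$ does not depend on $\theta$, and its second moment is at most $2$.

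\medskip\noindent\textit{Step 1: Asymptotic independence.}
Fix $t\in\R$, $s\in\R^p$ and a nonrandom sequence $\theta=\theta_0+O(n^{-1/2})$. Write $W=W(\theta)$ and $\varphi(x)=\exp(\mathrm itx)$. We show that
\begin{equation}\label{ind}
\left|\E\{\varphi(W)e^{\mathrm is\T\Psi}\}-\E_\theta\varphi(W)\,\E e^{\mathrm is\T\Psi}\right|\le C(L^{-1/2}+\rho).
\end{equation}
Define
\[
\lambda_i=f_{\theta_0i}(Y_i)/f_{\theta i}(Y_i),\qquad \alpha_i=\lambda_ie^{\mathrm is\T\psi_i},\qquad \xi_i=\alpha_i-\E_\theta\alpha_i,
\]
and let $\|\cdot\|_2$ be the $L^2$ norm under $\theta$. Then $\sum_i\|\lambda_i-1\|_2^2=\|g_\theta\|^2\le C$. Separating the cases $\lambda_i\le2$ and $\lambda_i>2$ gives
\[
|\alpha_i-\lambda_i|^2\le2\lambda_i(s\T\psi_i)^2+16(\lambda_i-1)^2 .
\]
Hence $\sum_i\|\xi_i\|_2^2\le\sum_i\|\alpha_i-1\|_2^2\le C$ by A4.

Let $H_i=\prod_{m<i}\alpha_m\prod_{m>i}\E_\theta\alpha_m$. This variable does not involve $Y_i$. Since $|\E_\theta\alpha_m|\le1$, we have $\|H_i\|_2^2\le\exp(\|g_\theta\|^2)\le C$. By a change of measure and telescoping, the difference in \eqref{ind} equals
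\[
\E_\theta\Bigl\{\varphi(W)\Bigl(\prod_i\alpha_i-\prod_i\E_\theta\alpha_i\Bigr)\Bigr\}=\sum_i\E_\theta\{\varphi(W)\xi_iH_i\}.
\]
Write $W=W_i+2d^{-1/2}\ip{z_i(\theta)}{S_i}$, where $S_i=\sum_{m\ne i}z_m(\theta)$ and $W_i$ does not involve $Y_i$. Expand $\varphi$ at $W_i$ in the $i$th summand. The constant term contributes zero because $\E_\theta\xi_i=0$.

For the linear term, integrate first over $Y_i$. Since $\Sigma_i\preceq N_{j(i)}^{-1}\mathrm I$, the vector $\E_\theta\{\xi_iz_i(\theta)\}$ has norm at most $\|\xi_i\|_2N_{j(i)}^{-1/2}$. By \eqref{mom} and the Cauchy--Schwarz inequality, this term is at most $C\|\xi_i\|_2(dN_{j(i)})^{-1/2}$ in modulus.

For the remainder, condition on $Y_i$ and use the fourth-moment bound in \eqref{mom}. Its modulus is at most
\[
Cd^{-1}\E_\theta\{|\xi_i||H_i|\ip{z_i(\theta)}{S_i}^2\}\le C\|\xi_i\|_2\frac{(1+\zeta)L}{dN_{j(i)}} .
\]
Sum both bounds over $i$, using $\sum_iN_{j(i)}^{-1}=J$ and $\sum_iN_{j(i)}^{-2}\le J/N$. The Cauchy--Schwarz inequality gives \eqref{ind}, whose right side tends to zero by \eqref{rho}.

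\medskip\noindent\textit{Step 2: Selection of a grid point.}
Pass to a subsequence along which $W(\theta_0)$ converges to a law $\mathcal L$ and $\tau_n=\sqrt n\theta_0-\lfloor\sqrt n\theta_0\rfloor$ converges. For fixed $m\in\mathbb Z^p$, let $\theta^{(m)}=n^{-1/2}(\lfloor\sqrt n\theta_0\rfloor+m)$. By \eqref{ind}, the pair $(W(\theta^{(m)}),\Psi)$ converges to the product of $\mathcal L$ and a nonsingular normal law. Moreover, \eqref{diag} and a change of measure give
\[
\E\left|X^2(\theta^{(m)})-d-\sqrt d\,W(\theta^{(m)})\right|\le\exp(\|g_{\theta^{(m)}}\|^2/2)\,\|b\|=o(\sqrt d).
\]
The event $\cth=\theta^{(m)}$ is the event $\sqrt n(\widehat\theta-\theta_0)+\tau_n\in m+[0,1)^p$, and the boundary of this cube has limiting probability zero. By tightness, finitely many $m$ account for all but an arbitrarily small probability. Summing over them shows that $\{X^2(\cth)-d\}/\sqrt d$ converges to $\mathcal L$.

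Under A1, Step 2 of the proof of Theorem~\ref{t:known} with $M=\Omega$, together with its Step 1, identifies $\mathcal L$ as $\mathcal N(0,2)$. This is also the limit of $(\chi^2_{d-p}-d)/\sqrt d$, which proves (a).

\medskip\noindent\textit{Step 3: Necessity.}
In the setting of (b), sufficiency follows from (a). For every $\theta$, $X^2(\theta)=(L/N)\sum_{\ell,j}O_{\ell j}(\theta)^2-n$ belongs to the lattice $(L/N)\mathbb Z-n$. If $JL\ge cn^2$ along a subsequence, then $L/N\ge c\sqrt d$. Some open interval between consecutive lattice points then has $\chi^2_{d-p}$ probability bounded away from zero. The approximation therefore fails for every estimator.

Finally, suppose that $JL=o(n^2)$ but $J\ne o(n)$. Along a subsequence, $N$ is constant and Steps 1 and 2 apply. Since $\E W(\theta_0)^2=2(1-1/N)$, Fatou's lemma shows that $\mathcal L$ has second moment below $2$. Thus $\mathcal L\ne\mathcal N(0,2)$. \hfill$\square$

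\medskip\noindent\textbf{Proof of Theorem~\ref{t:power}.}

Suppose that $U(\theta)=F_\theta(Y\mid X)$ were uniform and independent of $X$. Monotonicity of $F_\theta$ would give both $F(y\mid X)\le F_\theta(y\mid X)$ and $1-F(y\mid X)\le1-F_\theta(y\mid X)$, contrary to assumption. Hence, for each $\theta$, there is a Lipschitz function $\psi$ with
\[
|\psi|\le1,\qquad \int_0^1\psi(u,x)\,du=0\ \text{ for all }x,\qquad \E\psi\{U(\theta),X\}\ne0 .
\]
By continuity and compactness, finitely many such functions $\psi_\alpha$ satisfy $\inf_\Theta\max_\alpha|\E\psi_\alpha\{U(\theta),X\}|>0$. Their sample means converge uniformly in $\theta$, because the summands are bounded and continuous on a compact parameter set.

Choose a sample point $x_j^*$ in each group, and let $\bar\psi_{\ell j}$ be the average of $\psi_\alpha(\cdot,x_j^*)$ over $I_\ell$. Then $\sum_\ell v_\ell\bar\psi_{\ell j}=0$. By A5 and the Lipschitz property, uniformly in $\theta$,
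\[
\Bigl|\frac1n\sum_i\psi_\alpha\{U_i(\theta),X_i\}\Bigr|=\Bigl|\frac1n\sum_{\ell,j}\bar\psi_{\ell j}\{O_{\ell j}(\theta)-N_jv_\ell\}\Bigr|+o_P(1)\le\sqrt{X^2(\theta)/n}+o_P(1).
\]
This proves the lower bound. The critical value is $O(d)=o(n)$, so the test is consistent. \hfill$\square$

\end{document}
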